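# An Inverse Eigenvalue Problem for the Regularized Higher-Order GSVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized singular values of two matrices classify the pair up to changes of basis. The higher-order GSVD (HO-GSVD) of $N\ge3$ matrices $A_i\in\mathbb R^{m_i\times n}$ has only $n$ eigenvalues, too few for such a classification. The version of Kempf, Goulart and Duncan, however, depends on a regularization parameter $\pi$, and we ask whether its eigenvalues, as functions of $\pi$, determine the data. For $N\ge3$ and $m_i\ge n\ge72$, we show that almost every dataset is determined, up to changes of basis and the order of the matrices, by its eigenvalues at any $2Nn$ distinct values of $\pi$. This number of values is optimal within a factor of 12. For $m_i\ge n$ and smaller $n$, we prove uniqueness on a nonempty open set and finite ambiguity almost everywhere. A duality transfers the result to rank-deficient matrices with $72\le\sum_j m_j-n\le\min_i m_i$. Almost every such dataset leaves at most $N!$ candidates of the same dimensions, and only one if the $m_i$ are equal.

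## 1. Introduction

The *generalized singular value decomposition* (GSVD) [12] reduces two matrices with $n$ columns to diagonal form, using an orthogonal transformation of the rows of each matrix and one shared invertible transformation of the columns. The generalized singular values are therefore a complete invariant of the pair.

The *higher-order GSVD* (HO-GSVD) [10] factors $N$ matrices as $A_i=U_i\Sigma_iV^T$. In the form given by Kempf, Goulart and Duncan [6], the columns of $V$ are eigenvectors of

$$S_\pi=\frac1{N(N-1)}\sum_{i\ne j}D_{i,\pi}D_{j,\pi}^{-1},\qquad D_{i,\pi}=A_i^TA_i+\pi A^TA,$$

where the stacked matrix $A=[A_1^T,\dots,A_N^T]^T$ has rank $n$. The parameter $\pi>0$ was introduced to make $D_{i,\pi}$ invertible. It is shown in [6] that the common and isolated subspaces do not depend on $\pi$, and the remaining eigenvectors are studied as $\pi\to0$ and $\pi\to\infty$.

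This paper treats the dependence on $\pi$ as a source of information. For $N\ge3$, a full-rank dataset has about $(N-2)n^2/2$ invariants, while $S_\pi$ has $n$ eigenvalues. *Do the $n$ eigenvalue curves, traced out as $\pi$ varies, determine the dataset?*

The closest earlier results suggest a negative answer. Knowing the curves amounts to knowing the characteristic polynomial of one symmetric matrix pencil. For a generic pair of symmetric matrices of order $k$, that polynomial leaves finitely many orthogonal similarity classes [3], but there are $2^{(k-1)(k-2)/2}$ real ones [4, 9]. The classical complete invariants use traces of noncommutative words instead [11]. We show that the block structure of the HO-GSVD pencil generically removes this ambiguity, for $N\ge3$ full-column-rank matrices with $n\ge72$.

Section 2 states the main theorem and reduces it to two propositions, which are proved in Sections 3 and 4. Section 5 treats rank-deficient matrices, and Section 6 compares the result with the GSVD and the standard HO-GSVD. Two dimension counts are deferred to the appendices.

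We write $[B,C]=BC-CB$ and abbreviate $xI+B$ to $x+B$. The transpose never includes complex conjugation, and $\mathbf 1$ is the all-ones vector. Standard facts on semialgebraic dimension, choice and generic smoothness are taken from [2].

## 2. Main results

A *dataset* is a list of $N$ real matrices with $n$ columns whose stack has rank $n$.

**Definition 2.1.** Two datasets are *equivalent* if $\hat A_i^T\hat A_i=X^TA_{\sigma(i)}^TA_{\sigma(i)}X$ for all $i$, with $X$ invertible and $\sigma$ a permutation. They are *isospectral* if their matrices $S_\pi$ have the same eigenvalues, with multiplicity, for every $\pi>0$. A dataset is *determined* if every isospectral dataset with the same $N$ and $n$ is equivalent to it.

When the row dimensions match, equivalence means $\hat A_i=O_iA_{\sigma(i)}X$ with $O_i$ orthogonal. Equivalent datasets are isospectral.

**Theorem 2.2.** *Let $N\ge3$ and $m_i\ge n$ for all $i$.*

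*(a) The determined datasets contain a nonempty open set, and almost every dataset is isospectral to only finitely many equivalence classes.*

*(b) If $n\ge72$, almost every dataset is determined.*

Let $A_i=Q_iR$ come from the thin QR factorization of $A$, and set $H_i=Q_i^TQ_i-I/N$. The tuple $H$ lies in the vector space

$$\mathcal V_n=\Big\{(H_1,\dots,H_N):H_i=H_i^T\in\mathbb R^{n\times n},\ \sum_iH_i=0\Big\}.$$

Two datasets are equivalent iff their tuples lie in one orbit of the compact group $\mathcal G$ of simultaneous orthogonal similarities and permutations.

Identify $H$ with $\operatorname{diag}(H_1,\dots,H_N)$. Let $E=N^{-1/2}[I,\dots,I]^T$ and $J=EE^T$, and let $K$ be the compression of $H$ to $\ker J$. Define

$$T(x)=E^T(x+H)^{-1}E=\frac1N\sum_i(x+H_i)^{-1}=\frac Ix+\frac1{Nx^3}\sum_iH_i^2+O(x^{-4}).\tag{2.1}$$

By [6, Appendix A], $S_\pi$ is similar to $\big((1+\pi N)T_\pi-I\big)/(N-1)$, where $T_\pi=T(\pi+1/N)$. As is usual for finite-rank perturbations [8], we encode the eigenvalues in the polynomial

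$$F_H(x,y)=\det(x+H-yJ)=\chi(x)\det(I-yT(x)),\qquad\chi(x)=\det(x+H).\tag{2.2}$$

**Lemma 2.3.** *For two datasets of any ranks, the following are equivalent: they are isospectral; their eigenvalues agree at $2Nn$ distinct values $\pi>0$; $F_H=F_{\hat H}$.*

*Proof.* Suppose the eigenvalues agree at $2Nn$ values. Since $N\operatorname{tr}T=\chi'/\chi$, the polynomial $\chi'\hat\chi-\chi\hat\chi'$ has more roots than its degree allows, so $\chi=\hat\chi$. Then $F_H$ and $F_{\hat H}$, which have degree $Nn$ in $x$, agree at $2Nn$ values of $x$ and are equal. The other implications follow from (2.2). ∎

The polynomial map $\Phi:H\mapsto F_H$ is $\mathcal G$-invariant. It is proper, because $\chi$ determines $\|H\|_F$. Call $H$ *rigid* if its fiber is a single orbit. Call it *regular* if its orbit has dimension $\binom n2$ and the tangent space of the orbit is all of $\ker d\Phi_H$.

Generic orbits have dimension $\binom n2$, so the rank of $d\Phi$ never exceeds

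$$d_n=\dim\mathcal V_n-\binom n2=\frac{(N-2)n^2+Nn}2.\tag{2.3}$$

The nonregular tuples form an algebraic set $\mathcal B$. The proof of Theorem 2.2 uses two propositions, both for $N\ge3$.

**Proposition 2.4.** *For every $n$, the rigid tuples contain a nonempty open subset of $\mathcal V_n$, and $\mathcal B\ne\mathcal V_n$.*

**Proposition 2.5.** *For $n\ge72$, the set $\mathcal B$ has codimension at least two.*

*Proof of Theorem 2.2.* The map from full-column-rank datasets to $\mathcal V_n$ is a submersion onto a neighborhood of $0$, and rigidity is invariant under scaling. It therefore suffices to argue in $\mathcal V_n$. Put $c=2$ if $n\ge72$, and $c=1$ otherwise.

We claim that $\dim\Phi(\mathcal B)\le d_n-c$. For tuples whose orbits have dimension $\binom n2$, this follows from the propositions. Any other tuple commutes with a nonzero skew matrix. It is then the direct sum of a tuple in $\mathcal V_{n-2k}$ and the real form of a Hermitian tuple of order $k\ge1$. The image of these tuples has dimension at most $d_{n-2k}+(N-1)k^2\le d_n-3$, which proves the claim.

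Hence the closed set $\Phi^{-1}(\Phi(\mathcal B))$ has codimension at least $c$. Let $\mathcal U$ be its complement. By the analytic rank theorem, a regular tuple has arbitrarily small neighborhoods that $\Phi$ maps onto analytic submanifolds, with each local fiber inside one orbit. The fiber of $H\in\mathcal U$ is compact and consists of regular tuples, so it is a finite union of orbits. This proves (a).

Now let $c=2$, so that $\mathcal U$ is connected. Let $\mathcal O$ be the interior of the set of nonrigid tuples, and let $H\in\mathcal U$ lie in the closure of $\mathcal O$. Choose representatives $H=H^0,\dots,H^s$ of the orbits in its fiber, with neighborhoods $\mathcal N_j$ as above such that the sets $\mathcal G\mathcal N_j$ are disjoint.

By properness, a tuple $H'$ in a small ball around $H$ is nonrigid iff $\Phi(H')\in\Phi(\mathcal N_j)$ for some $j\ge1$. Each of these conditions is a system of analytic equations in $H'$. One of them holds on a nonempty open subset of the ball, and hence on the whole ball. Thus $H\in\mathcal O$.

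So $\mathcal O\cap\mathcal U$ is open and closed in $\mathcal U$, and by Proposition 2.4 it is empty. The nonrigid tuples form a semialgebraic set without interior, which is a null set. ∎

## 3. An open set of determined datasets

We prove Proposition 2.4 by induction on $n$. Its second assertion follows from its first, because at a point of maximal rank $\ker d\Phi$ is the tangent space of the fiber. For $n=1$, every tuple is determined by $\chi$ up to order. For the induction step, we couple a rigid tuple of order $r=n-1$ weakly to a large scalar tuple.

### 3.1. The two summands

By induction, we can choose a rigid regular $H^-\in\mathcal V_r$ such that:

1. $H^-$ and its compression $K^-$ have simple and disjoint spectra.
2. $\sum_i(H_i^-)^2$ has simple spectrum, with orthonormal eigenvectors $e_1,\dots,e_r$.
3. The $H_i^-$ have distinct traces and no nontrivial common invariant subspace.

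These conditions are generic. The first two hold for generic diagonal tuples. Irreducibility holds when $H_1^-$ has simple spectrum and $H_2^-$ has no zero entry in its eigenbasis.

Let $w^\mu=(w_i^\mu)_i$ be an orthonormal eigenbasis of $K^-$, with eigenvalues $\theta_\mu$, $\mu=1,\dots,(N-1)r$. Define $c^{a\mu}=(e_a^Tw_i^\mu)_i\in\mathbf 1^\perp\subset\mathbb R^N$, and write $(\sigma c)_i=c_{\sigma(i)}$.

Next let $h\in\mathcal V_1$ have distinct nonzero entries. The secular equation $\sum_i(\zeta+1/h_i)^{-1}=0$ has $N-1$ simple real roots, one of which is $0$. Write the others as $1/\xi_1,\dots,1/\xi_{N-2}$, and set

$$\alpha_i^k=\frac{h_i}{\xi_k+h_i}.$$

The vectors $h,\alpha^1,\dots,\alpha^{N-2}$ are eigenvectors of the compression of $\operatorname{diag}(1/h_i)$ to $\mathbf 1^\perp$. They form an orthogonal basis of that space.

We choose $h$ so that no $\alpha^k$ is orthogonal to any nonzero vector among the $c^{a\mu}$ and $c^{a\mu}\pm\sigma c^{a\mu}$. To see that this is possible, suppose $\alpha^k\perp c$ for an open set of $h$, where $0\ne c\in\mathbf 1^\perp$. Since $h_i/\xi_k=\alpha_i^k/(1-\alpha_i^k)$, the vector $\alpha^k$ determines $h$ up to scale. It therefore fills an open subset of $\{\mathbf 1,c\}^\perp$, on which the rational function $\sum_i\alpha_i/(1-\alpha_i)$ vanishes. But on this subspace the function equals $\|\alpha\|^2+O(\|\alpha\|^3)$, a contradiction.

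For large $\lambda$, define

$$B_i^\sigma=H_{\sigma(i)}^-\oplus\lambda h_i,\qquad f(x)=\frac1N\sum_i\frac1{x+\lambda h_i}.$$

All tuples $B^\sigma$ have simple spectrum and the same polynomial $F_0=F_{H^-}F_{\lambda h}$. Let $T^-$ be the function (2.1) for $H^-$.

**Lemma 3.1.** *For large $\lambda$, the function $\det(f-T^-)$ has exactly $(2N-3)r$ zeros $x_\nu$ away from the poles of $f$ and $T^-$, all real and simple. Each $f(x_\nu)$ is a simple eigenvalue of $T^-(x_\nu)$. With suitably scaled eigenvectors $v_\nu$, the zeros fall into two families as $\lambda\to\infty$:*

- *one for each $\mu$, with $x_\nu\to-\theta_\mu$ and $(x_\nu+H_i^-)^{-1}v_\nu\to w_i^\mu$;*
- *one for each $(k,a)$, with $x_\nu/\lambda\to\xi_k$ and $v_\nu\to e_a$.*

*Moreover, $\Phi^{-1}(F_0)$ is the union of the orbits of the $B^\sigma$.*

*Proof.* The matrix $T^-(-\theta_\mu)$ has a simple zero eigenvalue. Its eigenvector is $(H_i^--\theta_\mu)w_i^\mu$, which is independent of $i$. This eigenvalue has negative derivative in $x$, and $f\to0$ locally uniformly. This gives the first family.

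By (2.1), the eigenvalues of $T^-(\lambda\xi)$ near $\xi=\xi_k$ are distinct and equal $(\lambda\xi)^{-1}+O(\lambda^{-3})$, and the eigenvectors tend to the $e_a$. The function

$$\frac1\xi-\lambda f(\lambda\xi)=\frac1{N\xi}\sum_i\frac{h_i}{\xi+h_i}$$

has a simple zero at $\xi_k$. This gives the second family.

Since $f-T^-=O(x^{-3})$, the nonzero polynomial $\det(x+H^-)\prod_i(x+\lambda h_i)^r\det(f-T^-)$ has degree at most $(2N-3)r$. We have found that many distinct roots, so they are simple and there are no others.

Finally, let $F_{\hat H}=F_0$. We adapt Kato's proof of the Motzkin–Taussky theorem [5, Ch. II]. The eigenprojection of $\hat T(x)$ for $f(x)$ is rational in $x$. It has no nonreal poles, because $f(x)$ is simple for nonreal $x$. It is bounded on the real line, where it is an orthogonal projection. Hence it is constant.

This projection commutes with the residues of $\hat T$, which are multiples of the eigenprojections of the $\hat H_i$. So $\hat H$ is a direct sum. Its scalar summand is a permutation of $\lambda h$, and its other summand has polynomial $F_{H^-}$. Rigidity of $H^-$ completes the proof. ∎

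### 3.2. The coupling

Consider off-diagonal blocks $b_i\in\mathbb R^r$ added to $B_i^\sigma$, with $b=(b_i)_i$ in

$$\mathcal C=\Big\{b:\sum_ib_i=\sum_ih_ib_i=0\Big\}.$$

To leading order, the polynomial will reveal the squares of the linear forms

$$\ell_\nu^\sigma(b)=\sum_i\frac{v_\nu^T(x_\nu+H^-_{\sigma(i)})^{-1}b_i}{x_\nu+\lambda h_i}.$$

Recovering $b$ is then a sign retrieval problem of the kind studied in [1].

**Lemma 3.2.** *For large $\lambda$, each map $\ell^\sigma=(\ell^\sigma_\nu)_\nu$ is injective on $\mathcal C$. If $D$ is a diagonal sign matrix and $D\ell^\sigma(\mathcal C)=\ell^{\rm id}(\mathcal C)$, then $\sigma=\mathrm{id}$ and $D=\pm I$.*

*Proof.* Write $b=\sum\beta_{ka}\,\alpha^k\otimes e_a$, and use $(\xi_k+h_i)^{-1}=(1-\alpha_i^k)/\xi_k$. After rescaling by factors independent of $\sigma$, the forms of the second family tend to the coordinates $\beta_{ka}$. Those of the first family tend to $Z^\sigma\beta$, where

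$$Z^\sigma_{\mu,ka}=\xi_k^{-1}\langle\sigma c^{a\mu},\alpha^k\rangle.$$

Injectivity follows. There are finitely many pairs $(\sigma,D)$, so it suffices to prove the second assertion in the limit. There the hypothesis reads $D_1Z^\sigma D_2=Z^{\rm id}$, with $D=D_1\oplus D_2$.

The choice of $h$ forces $\sigma c^{a\mu}=\pm c^{a\mu}$ for all $a,\mu$. Hence $\sigma$ fixes $\sum_{a,\mu}\theta_\mu c^{a\mu}(c^{a\mu})^T$, which is the compression of $\operatorname{diag}(\operatorname{tr}H_i^-)$ to $\mathbf 1^\perp$. This compression determines all pairwise sums of the traces, and hence the traces themselves since $N\ge3$. They are distinct, so $\sigma=\mathrm{id}$.

Now whenever $c^{a\mu}\ne0$, the sign at $\mu$ equals the sign at $(k,a)$ for every $k$. Every $a$ and every $\mu$ occurs in such a pair. Let $\mathcal E$ be the span of the $e_a$ with positive sign. Each $w^\mu$ lies in $\mathbf 1^\perp\otimes\mathcal E$ or in $\mathbf 1^\perp\otimes\mathcal E^\perp$, so $K^-$ does not couple these spaces. It follows that all $H_i^-+H_j^-$ with $i\ne j$ preserve $\mathcal E$, and hence so do all $H_i^-$. Irreducibility gives $D=\pm I$. ∎

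*Proof of Proposition 2.4.* Fix a large $\lambda$. Let $\mathcal Z$ be the product of a small slice transverse to the orbit of $H^-$ and a neighborhood of $\lambda h$, with base point $z_0$. For $z\in\mathcal Z$ and $b\in\mathcal C$, let $B^\sigma(z,b)$ be the corresponding direct sum, with its first summand permuted by $\sigma$ and off-diagonal blocks $b_i$.

The space $\mathcal C$ is complementary to the off-diagonal orbit directions $((\lambda h_i-H^-_{\sigma(i)})q)_i$, $q\in\mathbb R^r$. So the orthogonal conjugates of $B^\sigma(z,b)$ parametrize a neighborhood of $B^\sigma$ submersively. Conjugation by $\operatorname{diag}(I,-1)$ replaces $b$ by $-b$.

The map $z\mapsto\Phi(B^\sigma(z,0))$ does not depend on $\sigma$. It is an immersion, because both summands are regular and their polynomials are coprime and monic in $x$. Let $\rho$ be an analytic local left inverse of it, and replace the coordinate $z$ by $\rho(\Phi(B^\sigma(z,b)))$. In the new coordinates, tuples with the same polynomial have the same $z$.

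Put $\tilde F(x,\tau)=\tau^nF(x,1/\tau)=\chi(x)\det(\tau-T(x))$. By Lemma 3.1, $\tilde F_0$ has a nondegenerate critical point at $(x_\nu,f(x_\nu))$, with value zero. Let $\Psi_\nu^\sigma(z,b)$ be the nearby critical value for $B^\sigma(z,b)$. It is analytic, is even in $b$, vanishes at $b=0$, and depends only on the polynomial.

The off-diagonal block of $T(x)$ for $B^\sigma(z_0,b)$ is

$$-\frac1N\sum_i\frac{(x+H^-_{\sigma(i)})^{-1}b_i}{x+\lambda h_i}+O(\|b\|^3).$$

Expanding the bordered determinant at $(x_\nu,f(x_\nu))$ gives

$$\Psi_\nu^\sigma(z_0,b)=\gamma_\nu\,\ell_\nu^\sigma(b)^2+O(\|b\|^4),\tag{3.1}$$

with $\gamma_\nu\ne0$ independent of $\sigma$. In particular, $\|\Psi^\sigma(z,b)\|$ is comparable to $\|b\|^2$ near $(z_0,0)$.

By Lemma 3.2, any $b^*$ outside finitely many proper subspaces of $\mathcal C$ has two properties:

- the equations $\ell_\nu^\sigma(b)^2=\ell_\nu^{\rm id}(b^*)^2$ for all $\nu$ imply $\sigma=\mathrm{id}$ and $b=\pm b^*$;
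- the map $b\mapsto(\ell_\nu^{\rm id}(b)^2)_\nu$ is an immersion at $b^*$.

Suppose that the tuples $B^{\rm id}(z_j,t_jb_j)$ are nonrigid, where $z_j\to z_0$, $t_j\downarrow0$ and $b_j\to b^*$. By properness and Lemma 3.1, a subsequence has inequivalent partners $B^\sigma(z_j,t_jb_j')$ with the same polynomials and $t_jb_j'\to0$. The size of $\Psi^\sigma$ shows that $b_j'$ is bounded. By (3.1), $\sigma=\mathrm{id}$ and, after changing signs, $b_j'\to b^*$.

The map $t^{-2}\Psi^{\rm id}(z,tb)$ extends analytically to $t=0$, and it is an immersion in $b$ at $(z_0,0,b^*)$. It is therefore injective in $b$ on a fixed neighborhood of that point. Hence $b_j'=b_j$ for large $j$, a contradiction.

So $B^{\rm id}(z,tb)$ is rigid for all $z$ near $z_0$, $b$ near $b^*$ and small $t>0$. The conjugates of these tuples contain an open set. ∎

## 4. Eigenvalue crossings

This section proves Proposition 2.5. For $n\ge72$, the following conditions hold outside a set of codimension two (Appendix A).

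- **(G1)** $H$ has at most one multiple eigenvalue. If there is one, it is double and belongs to two different blocks, whose eigenvectors in $\mathbb R^n$ are neither parallel nor orthogonal.
- **(G2)** $\sum_iH_i^2$ has simple spectrum.
- **(G3)** $K$ has simple spectrum.

Under (G1), no eigenvector of $H$ lies in $\ker J$.

**Definition 4.1.** A *crossing* is a point $(x,y)\in\mathbb C^2$ with $\dim\ker(x+H-yJ)\ge2$. It is *simple* if the kernel has dimension two and, for a basis $U$ of it, the matrices $U^TU$ and $U^TJU$ are linearly independent.

**Lemma 4.2.** *If $H$ satisfies (G1)–(G3) and has either no crossing or a single simple crossing, then $H$ is regular.*

*Proof.* The orbit has full dimension because $H_1$ has simple spectrum. Let $\dot H\in\ker d\Phi_H$, and let dots denote the induced derivatives.

For large real $x$, the eigenvalues of $T(x)$ are simple by (G2) and have zero derivative by (2.2). Thus there is a unique skew solution $\Omega(x)$ of the Lax equation [7]

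$$\dot T=[T,\Omega].$$

It is rational in $x$. By (2.1) and (G2), it has a finite real limit $\Omega_\infty$ at infinity.

*The poles of $\Omega$.* Fix $x_0\in\mathbb C$. Set $c=\mathrm i$ if $x_0$ is real, and $c=0$ otherwise. Then $x_0+H-cJ$ is invertible, so

$$T_c(x)=E^T(x+H-cJ)^{-1}E=(I-cT)^{-1}T$$

and $\dot T_c=[T_c,\Omega]$ are both analytic at $x_0$.

If $T_c(x_0)v=\theta v$, put $u=(x_0+H-cJ)^{-1}Ev$. For $\theta\ne0$, this is a null vector of the pencil at $(x_0,c+1/\theta)$. For $\theta=0$, it is an eigenvector of $K$. Hence $T_c(x_0)$ is nonderogatory unless $x_0$ is the first coordinate of the crossing.

Suppose $\Omega$ has a pole at $x_0$. Its leading coefficient $\Xi$ is skew and commutes with $T_c(x_0)$. A matrix commuting with a nonderogatory symmetric matrix is a polynomial in it, and so is symmetric. Therefore $x_0$ belongs to the crossing.

Let $V$ be a basis of the unique two-dimensional eigenspace of $T_c(x_0)$, and let $U$ consist of the corresponding null vectors. The matrices

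$$\alpha=V^TV=\theta^{-2}U^TJU,\qquad\beta=V^TT_c'(x_0)V=-U^TU$$

are linearly independent. In particular, some eigenvector $v$ in this space has $v^Tv\ne0$. The restriction of $T_c(x_0)$ to $v^\perp$ is nonderogatory, so the compression of $\Xi$ to $v^\perp$ vanishes. As $\Xi v$ lies in the same eigenspace, $\Xi=V\omega V^T$ for a nonzero skew $2\times2$ matrix $\omega$.

If the pole had order at least two, the next coefficient $\Xi_1$ would satisfy $[T_c'(x_0),\Xi]+[T_c(x_0),\Xi_1]=0$. Multiplying by $V^T$ and $V$ gives $\beta\omega\alpha=\alpha\omega\beta$. The traceless $2\times2$ matrices $\alpha\omega$ and $\beta\omega$ would then commute and be proportional, a contradiction.

*The block structure.* Subtract the orbit direction $([H_i,\Omega_\infty])_i$ from $\dot H$. If a pole is present, we now have

$$\dot T=\frac{[T,\Xi]}{x-x_0}.$$

Some block has only eigenvalues that are simple in $H$ and different from $-x_0$. Indeed, $N\ge3$, and a double eigenvalue of $H$ gives a crossing, so it must equal $-x_0$.

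Let $p_l$ and $z_l$ be the eigenvalues and orthonormal eigenvectors of that block. Comparing residues at $-p_l$ gives $\dot z_l=\Xi z_l/(p_l+x_0)$. The eigenvectors must remain orthogonal, so

$$z_l^T\Xi z_m\Big(\frac1{p_m+x_0}-\frac1{p_l+x_0}\Big)=0\qquad(l\ne m).$$

Thus $\Xi=0$, and in all cases $\dot T=0$.

The principal parts of $\dot T$ now show that every simple eigenpair of $H$ has zero derivative. At a double eigenvalue, the two eigenvectors $z,z'$ are fixed by orthogonality within their blocks. The double pole gives $\dot p\,zz^T+\dot p'z'z'^T=0$, so $\dot p=\dot p'=0$. Hence $\dot H=0$. ∎

Proposition 2.5 follows from Lemma 4.2 and the next lemma.

**Lemma 4.3.** *For $n\ge72$, the tuples with two crossings or with a nonsimple crossing form a set of codimension at least two.*

*Proof.* Suppose not. At a crossing, consider the complex symmetric matrices $S$ with

$$(x+H-yJ)S=0,\qquad\operatorname{tr}S=\operatorname{tr}JS=0.\tag{4.1}$$

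Every crossing has a nonzero solution of rank at most two. A nonsimple crossing has two independent solutions whose ranges lie in one space of dimension at most three.

By semialgebraic choice, two such solutions, from two crossings or from one nonsimple crossing, can be selected smoothly along a piece of real hypersurface. We may assume that (G1) holds on this piece and that it avoids the exceptional set of Lemma B.1.

Differentiate (4.1) along the hypersurface. The form $\dot x+\dot H-\dot yJ$ vanishes on the range of $S$, so $\operatorname{tr}(\dot HS)=0$. Two functionals vanishing on a hyperplane are dependent. Hence a nontrivial combination of the two solutions annihilates $\mathcal V_n$, which means that all its diagonal blocks equal one matrix $Y$.

Write this combination as $\sum_\nu U_\nu\Gamma_\nu U_\nu^T$, with one term for each crossing that occurs in it. Here $\Gamma_\nu$ is nonsingular, $U_\nu$ has independent columns, and there are at most four columns in all. Let $W_{i\nu}$ be block $i$ of $U_\nu$. Then

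$$(x_\nu+H_i)W_{i\nu}=V_\nu:=\frac{y_\nu}N\sum_jW_{j\nu}\qquad(i=1,\dots,N).\tag{4.2}$$

Let $\mathcal W_i$ be the span of the columns of all the $W_{i\nu}$. Lemma B.1(a) gives $\bigcap_i\mathcal W_i=0$. The range of $Y$ lies in this intersection, so $Y=0$.

If $y_\nu\ne0$, then $V_\nu$ has independent columns, since otherwise $H$ would have an eigenvector in $\ker J$. By (4.2), so does every $W_{i\nu}$. All diagonal blocks of that term are then nonzero.

If $y_\nu=0$, then (G1) and (4.1) make the term a multiple of $uu^T-u'u'^T$, where $u,u'$ are unit eigenvectors supported in two different blocks. Exactly two of its diagonal blocks are nonzero. There is at most one such crossing.

Since the diagonal blocks cancel and $N\ge3$, there must be two terms, both with $y_\nu\ne0$. Moreover, $W_{i2}=W_{i1}g_i$ for invertible matrices $g_i$ of order $\kappa\le2$. From (4.2),

$$V_2-V_1g_i=(x_2-x_1)W_{i2}.$$

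If $x_1=x_2$, all $g_i$ coincide, and (4.2) gives $y_1=y_2$, although the crossings are distinct. So $x_1\ne x_2$, and every $\mathcal W_i$ lies in the range of $[V_1,V_2]$. This is excluded by Lemma B.1(b). ∎

## 5. Rank-deficient matrices

Let $M=\sum_im_i$ and $\nu=M-n$. If $N\ge3$ and $1\le\nu\le\min_im_i$, then every $m_i$ is less than $n$, and $S_\pi$ exists only because of the regularization. The CIFAR-10 example in [6] has dimensions of this kind, with $\nu=924$ and $\min_im_i=974$.

**Theorem 5.1.** *Let $N\ge3$ and $72\le M-n\le\min_im_i$. For almost every dataset, the isospectral datasets with the same dimensions form at most $N!$ equivalence classes. If all $m_i$ are equal, they form a single class.*

*Proof.* Complete the stacked $Q$ to an orthogonal matrix $[Q,C]$. The blocks $C_i\in\mathbb R^{m_i\times\nu}$ form a dataset with $\nu$ columns, the Naimark complement of $Q$. Define

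$$G_Q(x,y)=\det\big(x+\operatorname{diag}(Q_iQ_i^T)-yQQ^T\big).$$

Sylvester's determinant identity gives

$$G_Q(\pi,y)=\pi^{M-Nn}\,\chi(\pi+1/N)\,\det\big(I-yN(I-\pi T_\pi)\big).$$

For fixed dimensions, two datasets are therefore isospectral iff they have the same $G_Q$. From $CC^T=I-QQ^T$, we obtain

$$G_C(x,y)=(-1)^MG_Q(y-x-1,y).$$

So isospectral datasets have isospectral complements.

Taking orthogonal complements preserves null sets of subspaces. By Theorem 2.2(b), for almost every $A$ an isospectral dataset satisfies $\hat C_i^T\hat C_i=O^TC_{\sigma(i)}^TC_{\sigma(i)}O$ for some orthogonal $O$ and permutation $\sigma$.

For each $\sigma$, this fixes the range of $\hat C$, and hence the range of $\hat A$, up to block-diagonal orthogonal transformations. It therefore fixes the class of $\hat A$. If $m_{\sigma(i)}=m_i$ for all $i$, this is the class of $A$. ∎

Some restriction on the ranks is needed even for Theorem 2.2(a).

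**Proposition 5.2.** *If $n=2$, $N\ge4$ and every $m_i=1$, then almost no dataset is determined.*

*Proof.* Put $\zeta_i=(Q_{i1}+\mathrm iQ_{i2})^2$ and $p_i=|\zeta_i|$. The condition $Q^TQ=I$ reads $\sum\zeta_i=0$ and $\sum p_i=2$. The eigenvalues of $2N(I-\pi T_\pi)$ are

$$\sum_i\frac{p_i}{\pi+p_i}\pm\Big|\sum_i\frac{\zeta_i}{\pi+p_i}\Big|.$$

Write the second sum as $g(\pi)/\prod_i(\pi+p_i)$. Almost everywhere, the $p_i$ are distinct, and $g$ has degree $N-2$ and is coprime to $\bar g$. By analyticity it suffices to check one case. Take distinct nonzero moduli, with only $\zeta_{N-1}$ and $\zeta_N$ nonreal. Then $g-\bar g$ is a nonzero multiple of $\prod_{i\le N-2}(\pi+p_i)$, at whose roots $g$ does not vanish.

As in one-dimensional phase retrieval, replace one root of $g$ by its conjugate. This preserves the degree of $g$ and its modulus on the real line. The new residues therefore define an isospectral dataset with the same $p_i$. The new numerator is proportional to neither $g$ nor $\bar g$, so this dataset is inequivalent to the original. ∎

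## 6. Comparison with the GSVD and the standard HO-GSVD

For $N=2$, let $c_k$ be the cosines of the GSVD. The eigenvalues of $T_\pi$ are

$$\frac12\Big(\frac1{c_k^2+\pi}+\frac1{1-c_k^2+\pi}\Big).$$

They determine exactly the unordered pairs $\{c_k^2,1-c_k^2\}$. A generic full-column-rank pair is thus isospectral to $2^{n-1}$ classes, and the hypothesis $N\ge3$ is necessary. For $N\ge3$ and $n\ge2$, small multiples of the direct sums $B^\sigma$ show that "almost every" cannot be replaced by "every".

The standard HO-GSVD uses the single value $\pi=0$. No bounded number of values can suffice as $n$ grows.

**Proposition 6.1.** *Let $m_i\ge n$, and fix $s<((N-2)n+N)/2$ values of $\pi$. Almost every dataset shares its eigenvalues at these values with infinitely many inequivalent datasets.*

*Proof.* The $s$ characteristic polynomials define an analytic function of $H$ of rank at most $sn<d_n$. At points of maximal rank, its fibers have dimension greater than $\binom n2$. ∎

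For $N\ge3$, the $2Nn$ values in Lemma 2.3 exceed this lower bound by a factor of at most $4N/(N-2)\le12$.

## 7. Conclusion

For $N\ge3$ full-column-rank matrices with at least 72 columns, the eigenvalue curves of the regularized HO-GSVD are generically a complete invariant. Neither the basis vectors nor the generalized singular values are needed. The dual result covers rank-deficient datasets whose row surplus $M-n$ lies between 72 and $\min_im_i$.

The constant 72 comes from the estimates in Appendix B, and we do not know whether it can be removed. Intermediate ranks are not classified here. The proof also gives no reconstruction algorithm or condition number estimate.

## Appendix A. The conditions (G1)–(G3)

Any $N-1$ of the $H_i$ are free variables.

**(G1).** A multiple eigenvalue within one real symmetric block has codimension two. So do two coincidences between the same two blocks, and one coincidence with parallel or orthogonal eigenvectors has codimension at least two. Coincidences between two different pairs of blocks impose two independent linear conditions on the shifts $H_i+t_iI$ with $\sum t_i=0$. They also have codimension at least two.

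For the other two conditions, suppose a real symmetric matrix $B(H)$ has a multiple eigenvalue along a piece of hypersurface. After shrinking the piece, choose a plane of eigenvectors smoothly. For tangent $\dot H$, the compression of $\dot B$ to this plane is scalar. Its two traceless components are therefore dependent functionals on $\mathcal V_n$. Rotating the basis, we obtain orthonormal eigenvectors $u,u'$ with

$$u^T\dot Bu'=0\quad\text{for all }\dot H\in\mathcal V_n.\tag{A.1}$$

In each case, (A.1) confines $H$ to a set of codimension at least two, which is a contradiction.

**(G2).** Let $B=\sum H_i^2$ and $S=uu'^T+u'u^T$. By (A.1), $H_iS+SH_i$ is independent of $i$. Summing over $i$ shows that it is zero. Thus all $H_i$ preserve a plane, a condition of codimension at least $2(n-2)(N-2)$.

**(G3).** Let $B=K$, and assume (G1). The blocks of the eigenvectors satisfy

$$(x+H_i)u_i=v,\qquad(x+H_i)u_i'=v',\qquad\sum u_i=\sum u_i'=0.$$

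By (G1), $v$ and $v'$ are nonzero, so no block vanishes. By (A.1), $u_iu_i'^T+u_i'u_i^T$ is independent of $i$. Its trace is zero, so $u_1\perp u_1'$.

Unique factorization of this quadratic form shows that $(u_i,u_i')$ equals either $(t_iu_1,u_1'/t_i)$ or $(t_iu_1',u_1/t_i)$, with $t_i$ real. Within each of these two classes, $\sum t_i=\sum1/t_i=0$. This is impossible for one or three nonzero real numbers, so $N\ge4$.

The free matrices $H_1,H_2,H_3$ then map a plane into one four-dimensional space containing it. This has codimension at least $6(n-4)-4(n-4)-4\ge2$.

## Appendix B. A dimension count

**Lemma B.1.** *Let $N\ge3$ and $n\ge72$. Outside a subset of $\mathcal V_n$ of codimension at least two, the following hold for every complex solution of (4.2) with at most two points and at most four columns in all.*

*(a) $\bigcap_i\mathcal W_i=0$.*

*(b) If there are $2\kappa$ columns, the $\mathcal W_i$ are not all $\kappa$-dimensional subspaces of one space of dimension $2\kappa$.*

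*Proof.* We count complex dimensions, which bound the real ones. Put $\mathcal W_0=\bigcap_i\mathcal W_i$ and $k_i=\dim\mathcal W_i$. In counting failures of (b), we may assume $k_0=0$. Write $\mathcal W\cdot\mathcal X$ for the span of the matrices $wq^T+qw^T$ with $w\in\mathcal W$ and $q\in\mathcal X$.

For fixed points and fixed $W_{i\nu}$, equation (4.2) prescribes $H_i$ on $\mathcal W_i$. If consistent, it defines an affine subspace of the complexified $\mathcal V_n$ of codimension

$$\sum_{i=1}^N\Big(nk_i-\binom{k_i}2\Big)-\dim\mathcal I,\qquad\mathcal I=\bigcap_i\mathcal W_i\cdot\mathbb C^n.\tag{B.1}$$

In either type of failure, $\dim\mathcal I\le nk_0+36$. To see this, pass to $\mathbb C^n/\mathcal W_0$, which loses at most $nk_0$ dimensions of $\mathcal I$. The spaces $\mathcal W_i$ now have dimension at most three and zero intersection. At most four of them, including $\mathcal W_1$, already have zero intersection. Their sum $\mathcal R$ has dimension at most 12. An element of $\mathcal I$ maps the annihilator of $\mathcal R$ into each of these spaces, and hence to zero. It therefore lies in $\mathcal W_1\cdot\mathcal R$, which has dimension at most 36.

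Failures of (a) are parametrized by the points, the space $\mathcal W_0$, the spaces $\mathcal W_i$ containing it, and the columns in each $\mathcal W_i$. This takes at most

$$4+nk_0+\sum_{i=1}^N\big((k_i-k_0)(n-k_i)+4k_i\big)$$

parameters. Subtracting from (B.1) leaves codimension at least

$$(N-2)nk_0-40-\sum_{i=1}^N\Big(\frac{k_i(7-k_i)}2+k_0k_i\Big)\ \ge\ k_0\big((N-2)n-10N\big)-40.$$

Failures of (b) take at most $4+2\kappa n+4N\kappa^2$ parameters, with $\kappa\le2$. Their codimension is at least $\kappa\big((N-2)n-10N\big)-40$.

Both bounds are at least $n-70\ge2$. ∎
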